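# Actuation attacks on single-input linear systems with symmetric constraints: the approximation threshold is two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a discrete-time linear system whose input range is divided between a controller and an attacker. Trodden, Maestre and Ishii gave an upper bound on the largest share that the attacker can hold while the state is still kept in a constraint set. We determine how accurate any efficiently computable bound on this critical share can be, for reachable single-input systems with origin-symmetric polytopic constraints. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds an upper bound within a factor $2+\varepsilon$. Achieving any fixed factor below $2$ is NP-hard, even when the state constraint set is the unit hypercube.

## 1. Introduction

An attacker who injects false data at a saturating actuator both disturbs the plant and takes authority from the controller. Trodden, Maestre and Ishii (2019) model this by giving the attacker a share $\alpha$ of the input set. Above a critical share $\alpha^\star$, no defence keeps the state admissible. They bound $\alpha^\star$ using an eigenvalue and a few support function values. In particular, a real dominant eigenvalue $\rho\ge1$ gives
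$$\alpha^\star\le \frac1{1+\rho}. \tag{1}$$
Their bounds are cheap but conservative, whereas the exact value calls for a search over set recursions.

In this paper, we ask how much of the conservatism can be removed in polynomial time. For one input and symmetric polytopic constraints, the answer is all of it except a factor of two. We give a randomized algorithm with ratio $2+\varepsilon$, and show that every fixed ratio below $2$ is NP-hard. It is even NP-hard to tell whether (1) is exact or nearly twice the true value.

The algorithm has an impractically high polynomial degree; its purpose is to show that the hardness result is sharp. It rests on a fact of separate interest. If a defence survives a long coin-tossing attack with a probability that is not exponentially small, then every attack of almost half that size can be resisted forever.

The set recursion is due to Bertsekas (1972), and Rungger and Tabuada (2017) give terminating approximations of it. Schulze Darup et al. (2017) bound the critical disturbance scaling for autonomous systems. The closest work is Trodden et al. (2025), which extends the spectral bounds to general eigenvalues and disturbance sets. Zonotope containment is coNP-complete (Kulmburg and Althoff, 2021), as is verifying control invariance of a polytope given by inequalities (Villanueva and Houska, 2026). Those two results concern exact tests on given sets. We know of no published determination of the best efficient approximation ratio for $\alpha^\star$. The tools that we borrow are credited where they are used.

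*Notation:* $[N]=\{0,\dots,N-1\}$ and $s_{<k}=(s_0,\dots,s_{k-1})$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to a uniformly random $s\in\{\pm1\}^N$. Absolute values and inequalities for vectors are entrywise, and $t_+=\max(t,0)$. A PC-set is a compact convex set with the origin in its interior.

## 2. Problem statement

The system under attack is
$$x_{k+1}=Ax_k+Bu_k,\qquad u_k=v_k+a_k,\qquad v_k\in(1-\alpha)U,\quad a_k\in\alpha U,$$
with $x_k\in\mathbb R^n$ and $\alpha\in[0,1)$. The defender chooses $v_k$ before seeing the attack $a_k$, and must keep $x_k\in X$.

**Assumption 1.** The input is scalar, $U=[-1,1]$, $(A,B)$ is reachable, and $X$ is a PC-set with $X=-X$.

This assumption holds throughout. In computational statements, the data are rational and
$$X=\{x:\ F_1x+F_2\xi\le f\ \text{ for some }\xi\}. \tag{2}$$
This form covers zonotopes and polytopes given by facets or by vertices. The instance has $\ell$ bits.

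A share $\alpha$ is *defendable* if some state feedback keeps the state in $X$ forever, from some initial state, against all attacks. Equivalently, $X$ contains a non-empty robust control invariant (RCI) set (Bertsekas, 1972). Scaling this set shows that all smaller shares are then defendable. The *critical share* $\alpha^\star$ is the supremum of the defendable shares.

**Definition 2.** A *$\kappa$-bound* is a number $\bar\alpha$ with $\alpha^\star\le\bar\alpha\le\kappa\alpha^\star$.

Our aim is to find the values of $\kappa$ for which a $\kappa$-bound can be computed in time polynomial in $\ell$.

## 3. Preliminary analysis

Let $K_N$ be the set of input sequences $u\in[-1,1]^N$ that, from $x_0=0$, give $x_1,\dots,x_N\in X$. It is a symmetric PC-set. We describe a defence by the total input that it produces against the extreme attacks $a_k=\alpha s_k$.

**Definition 3.** A *response of size $\alpha$ on* $I\subseteq[N]$ is a map $u:\{\pm1\}^N\to\mathbb R^N$ of the form
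$$u_k(s)=v_k(s_{<k})+\alpha s_k\mathbf 1_{k\in I},$$
where the $v_k$ are arbitrary real functions. An *infinite response* has the same form with $I=\mathbb N$.

**Lemma 4.**

(a) Suppose that, from some initial state, an infinite response of size $\alpha$ gives $|u_k|\le1$ and $x_k\in X$ for all $k$ and all sign sequences. Then $\alpha\le\alpha^\star$.

(b) If $0\le\alpha<\alpha^\star$, then for all $N$ and $I\subseteq[N]$ there is a response of size $\alpha$ on $I$ with all its values in $K_N$.

Fix $\vartheta\in(0,1]$ such that deadbeat feedback steers every state of $\vartheta X$ to the origin in $n$ attack-free steps, with $x_k\in X$ and $|u_k|\le1$. For an instance of the form (2), $X$ lies between balls of radii $2^{\pm\operatorname{poly}(\ell)}$ and the deadbeat gain has polynomial bit size. We may therefore take $\vartheta=2^{-\operatorname{poly}(\ell)}$. The same feedback shows that $\alpha^\star\ge2^{-\operatorname{poly}(\ell)}$.

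## 4. Random attacks and worst-case attacks

### 4.1 Some known results

The first tool is a consequence of order shattering (Anstee et al., 2002). A large set of sign sequences leaves the attacker free at almost half of the times.

**Lemma 5.** Let $\gamma>0$, and let $G\subseteq\{\pm1\}^N$ have probability at least $e^{-2\gamma^2N}$. There are a set $S\subseteq[N]$ with $|S|\ge(\frac12-\gamma)N$ and a map $\phi:\{\pm1\}^N\to G$ such that $\phi_k(s)=s_k$ for $k\in S$, while $\phi_k(s)$ depends only on $s_{<k}$ for $k\notin S$.

A Euclidean norm *rounds* a symmetric PC-set $K\subset\mathbb R^N$ if, in an orthonormal basis, the covariance of the uniform distribution on $K$ has all its eigenvalues in $[\frac12,2]$. We use three published theorems, in which $c_1,c_2$ are absolute constants.

1. Given a membership oracle and radii $r_1,r_2$ of inner and outer balls, a norm that rounds $K$ can be computed with probability at least $0.9$, in time polynomial in $N$ and $\log(r_2/r_1)$ (Kannan et al., 1997).
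2. There is a centred ellipsoid $E$ such that, for every $t\ge1$, $K$ is covered by at most $e^{c_1N/t}$ translates of $tE$, and $E$ by at most $e^{c_1N/t}$ translates of $tK$ (Pisier, 1989).
3. An even log-concave probability density on $\mathbb R^j$ with identity covariance is at most $c_2^j$. This is the slicing theorem of Klartag and Lehec (2025), in the equivalent form of Ball (1988).

The next lemma follows by known arguments; see Hartzoulaki (2003) and Giannopoulos and Milman (2014).

**Lemma 6.** For every $\gamma>0$ there is an integer $R(\gamma)\ge1$ with the following property. Let a norm round a symmetric PC-set $K\subset\mathbb R^N$, and let $D$ be its ball of radius $\sqrt N$. Then $K$ is covered by at most $2e^{\gamma N}$ translates of $R(\gamma)D$, and $D$ by at most $2e^{\gamma N}$ translates of $R(\gamma)K$.

### 4.2 Some new results

The first result converts a defence against random attacks into a defence against all attacks.

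**Proposition 7.** Let $u$ be a response of size $\alpha$ on $I\subseteq[N]$. Suppose that, for some $z\in\mathbb R^N$ and $\lambda,\gamma>0$,
$$\mathbb P\big(u(s)\in z+\lambda K_N\big)\ge(3/\vartheta)^ne^{-2\gamma^2N}.$$
Then
$$\alpha^\star\ge\frac\alpha\lambda\cdot\frac{|I|-(\frac12+\gamma)N}{N+n}.$$

Lemma 5 provides a defence against an attack of full strength at about half of the times. Averaging its time shifts gives a defence against about half the strength at all times.

Taking $I=[N]$, $z=0$, $\lambda=1$ and any $\gamma<\frac12-\alpha^\star/\alpha$ gives a simple attack strategy.

**Corollary 8.** Let $\alpha>2\alpha^\star$ and $x_0=0$, and let the attacks be independent fair choices of $\pm\alpha$. For any defence, the probability $p_N$ of remaining in $X$ for $N$ steps satisfies
$$\limsup_{N\to\infty}\frac1N\ln p_N\le-2\Big(\frac12-\frac{\alpha^\star}{\alpha}\Big)^2 .$$

The second result shows that a defence can be made bounded in a rounding norm, at the cost of a small error in following the attack. This keeps the number of iterations in our algorithm independent of the plant.

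**Proposition 9.** Let $0\le\alpha<\alpha^\star$, $\gamma>0$, $N\ge1/\gamma$ and $I\subseteq[N]$. Let $D$ be the ball of radius $\sqrt N$ of a norm that rounds $K_N$. There is a map $h:\{\pm1\}^N\to K_N\cap R(\gamma)D$ of the form
$$h_k(s)=v_k(s_{<k})+\alpha\big(s_k-e_k(s_{\le k})\big)\mathbf 1_{k\in I},$$
where $|e_k|\le2$ and $\sum_k\mathbb E|e_k|\le2\sqrt\gamma\,N$.

## 5. How accurately can the critical share be bounded?

**Theorem 10.** For every fixed $\varepsilon>0$ there is a randomized algorithm that, given an instance satisfying Assumption 1 with $X$ of the form (2), runs in time polynomial in $\ell$ and returns a $(2+\varepsilon)$-bound with probability at least $3/4$.

The algorithm tests whether some response stays close to $K_N$ under a random attack. It does so by a fixed number of alternating projections, evaluated by simulation.

**Theorem 11.** Fix rational numbers $\varepsilon\in(0,\frac12)$ and $\rho\ge0$. Consider instances satisfying Assumption 1 in which $A$ has eigenvalues $\rho,0,\dots,0$, with $n$ part of the input.

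(a) For some constant $\alpha_0=\alpha_0(\varepsilon,\rho)>0$, it is NP-hard to distinguish $\alpha^\star\ge\alpha_0$ from $\alpha^\star\le(\frac12+\varepsilon)\alpha_0$, even when $X=[-1,1]^n$.

(b) For $X$ of the form (2), it is NP-hard to distinguish $\alpha^\star=1/(1+\rho)$ from $\alpha^\star\le(\frac12+\varepsilon)/(1+\rho)$.

A $\kappa$-bound separates the two cases as soon as $\kappa(\frac12+\varepsilon)<1$. The threshold is therefore determined.

**Corollary 12.** Under Assumption 1 and (2), a $\kappa$-bound is computable in randomized polynomial time for every fixed $\kappa>2$. For fixed $\kappa<2$ this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for hypercube constraints.

**Remark 13.** Trodden et al. (2019) observe that an attacker with half of the input range can cancel the defender. With slightly more than half, the attacker controls the sign of the input, and can write a faint copy of any sign pattern into the plant's memory. The reduction makes it hard to decide whether some such pattern is unsafe.

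## 6. Illustrative examples

First we show that the ratio achieved by (1) is unbounded. Let $A$ be $\rho>1$ times the cyclic shift of $n$ coordinates, and let $B$ be the first coordinate vector. The first state coordinate, sampled every $n$ steps, is a scalar system with eigenvalue $\rho^n$. Applying (1) to that system gives $\alpha^\star\le1/(1+\rho^n)$ for every $X$. Applying it to the eigenvalue $\rho$ of $A$ gives only $1/(1+\rho)$.

Next, take the integrator $x_{k+1}=x_k+u_k$ with $X=[-r,r]$ and $r\ge1$. The feedback $v=-x$ and (1) give $\alpha^\star=\frac12$. Under the random attack of Corollary 8, the defence $v=0$ produces a simple random walk. For every $\alpha<1=2\alpha^\star$, its survival probability decays at an exponential rate $O(r^{-2})$ as $r\to\infty$. Hence no plant-independent decay rate exists below $2\alpha^\star$.

## 7. Discussion

Three limitations should be noted.

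1. The degree of the polynomial in Theorem 10 depends on $\varepsilon$ and is very large. The algorithm returns a number that is correct with high probability, but no certificate or controller.
2. The proof of Theorem 10 uses both the single input and the symmetry of $X$. Theorem 11 applies to the general model of Trodden et al. (2019), since its instances are special cases.
3. The hardness result needs a growing state dimension. The ratio $\kappa=2$ itself is not settled.

## 8. Conclusions and future work

For reachable single-input systems with symmetric polytopic constraints, the conservatism of efficient bounds on the critical share can be reduced to any factor above two. Under standard complexity assumptions, it cannot be reduced below two. It remains to find the corresponding thresholds for several inputs and for asymmetric state constraints.

## Appendix A. Proofs of Lemmas 4–6

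**Lemma 4.** (a) Since $|v_k\pm\alpha|\le1$, we have $|v_k|\le1-\alpha$. Every attack is a convex combination of $\pm\alpha$, so the convex hull of all visited states is an RCI subset of $X$. By scaling, every share below $\alpha$ is defendable.

(b) Let $u$ be the response of a successful defence from some $x_0$. Its odd part $\frac12(u(s)-u(-s))$ is a response of the same size. By linearity and symmetry, it is admissible from the origin, so it takes values in $K_N$. Now average it over the signs $s_k$ with $k\notin I$. ∎

**Lemma 5.** Let $\mathcal S(G)$ be the family of sets $S$, of any size, for which a map $\phi$ exists. We show $|\mathcal S(G)|\ge|G|$ by induction on $N$; the case $N=0$ is trivial.

Let $G_\pm$ be the sets of tails of the sequences in $G$ with first sign $\pm1$. Each member of $\mathcal S(G_+)\cup\mathcal S(G_-)$ belongs to $\mathcal S(G)$, by taking $\phi_0$ constant. If $S$ lies in both families, then $S\cup\{0\}\in\mathcal S(G)$, by taking $\phi_0=s_0$. Hence
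$$|\mathcal S(G)|\ge|\mathcal S(G_+)|+|\mathcal S(G_-)|\ge|G|.$$
By Hoeffding's inequality, fewer than $2^Ne^{-2\gamma^2N}$ subsets of $[N]$ have size below $(\frac12-\gamma)N$. ∎

**Lemma 6.** Let $\mu$ be the probability measure with density proportional to $e^{-\|x\|_K}$, where $\|\cdot\|_K$ is the gauge of $K$. It is the law of a uniform point of $K$ multiplied by an independent Gamma$(N+1)$ variable. Its second moment in the rounding norm is thus at most $2N(N+1)(N+2)\le12N^3$, and so $\mu(5ND)\ge\frac12$.

For $x\in\gamma NK$, the triangle inequality gives $\mu(x+5ND)\ge\frac12e^{-\gamma N}$. A maximal disjoint family of these translates has at most $2e^{\gamma N}$ members, and doubling their radii covers $\gamma NK$. This proves the first claim for any $R\ge10/\gamma$.

For the second claim, let $a_1\le\dots\le a_N$ be the semi-axes of Pisier's ellipsoid $E$. Project $K$ onto the first $j$ axes. The projected uniform measure is even and log-concave, with covariance at least half the identity. By the slicing theorem, the projection of $K$ has volume at least $(\sqrt2c_2)^{-j}$. By Pisier's theorem with $t=N/j$, it is covered by $e^{c_1j}$ balls of radius $(N/j)a_j$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Comparing volumes gives
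$$a_j\ge b_j:=c_3(j/N)^{3/2}\sqrt N$$
for an absolute constant $c_3\in(0,1]$.

Fix $\sigma\in(0,1)$. Let $D'$ and $D''$ be the projections of $D$ onto the first $\lfloor\sigma N\rfloor$ axes and onto the remaining axes. Then $D''\subseteq c_3^{-1}\sigma^{-3/2}E$. The ellipsoid with semi-axes $b_j$, $j\le\sigma N$, lies in $D'\cap E$. By the usual volume argument, $D'$ is covered by at most
$$\prod_{j\le\sigma N}\frac{3\sqrt N}{b_j}\le\Big(\frac3{c_3}\Big(\frac e\sigma\Big)^{3/2}\Big)^{\sigma N}$$
translates of it. Choose $\sigma=\sigma(\gamma)$ so that this is at most $e^{\gamma N/2}$.

Then $D\subseteq D'+D''$ is covered by $e^{\gamma N/2}$ translates of $(1+c_3^{-1}\sigma^{-3/2})E$. Finally, $E$ is covered by $e^{\gamma N/2}$ translates of $\max(1,2c_1/\gamma)K$. ∎

## Appendix B. Proof of Proposition 7

The map $(u-z)/\lambda$ is a response of size $\alpha/\lambda$ on $I$, so we may assume $z=0$ and $\lambda=1$.

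The set $X$ is covered by $(3/\vartheta)^n$ translates of $\vartheta X$. Hence there is a set $G$ of probability at least $e^{-2\gamma^2N}$ on which $u(s)\in K_N$ and the final state $x_N$ lies in one fixed translate. Take $S$ and $\phi$ from Lemma 5, and put
$$\hat u(s)=\tfrac12\big(u(\phi(s))-u(\phi(-s))\big).$$
This is a response of size $\alpha$ on $I\cap S$. For every $s$, it lies in $K_N$ and its final state lies in $\vartheta X$.

Append $n$ deadbeat steps. We obtain an admissible cycle of length $N+n$ that starts and ends at the origin, and can be repeated forever.

For $j\in[N+n]$, let copy $j$ wait at the origin for $j$ steps and then repeat this cycle. All copies read the same sign $s_k$ at time $k$. Their average is admissible, by convexity. At each time $k\ge N+n$, every phase of the cycle is occupied by exactly one copy. From then on, the average is therefore an infinite response of size $\alpha|I\cap S|/(N+n)$.

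Lemma 4(a) and the inequality $|I\cap S|\ge|I|-(\frac12+\gamma)N$ complete the proof. ∎

## Appendix C. Proof of Proposition 9

Take $u$ from Lemma 4(b). By Lemma 6, there is a set $G$ of probability at least $\frac12e^{-\gamma N}\ge e^{-2\gamma N}$ on which $u$ lies in one translate $z+R(\gamma)D$.

We use the coupling of Marton (1986) between a uniform $s\in\{\pm1\}^N$ and a uniform $s'\in G$. Given both pasts, draw $(s_k,s'_k)$ from a maximal coupling of a fair sign and the conditional law of $s'_k$ given $s'_{<k}$. Then $s_{\ge k}$ is independent of $(s_{<k},s'_{<k})$. Pinsker's inequality, the chain rule and Jensen's inequality give
$$\sum_k\mathbb P(s_k\ne s_k')\le\sqrt{\tfrac N2\ln(2^N/|G|)}\le\sqrt\gamma\,N.$$

Put $\bar u(s)=\mathbb E[u(s')\mid s]$. It takes values in $K_N\cap(z+R(\gamma)D)$. By the independence just noted, it has the required form, with $e_k=s_k-\mathbb E[s_k'\mid s_{\le k}]$. Here $|e_k|\le2$ and $\mathbb E|e_k|\le2\,\mathbb P(s_k\ne s'_k)$.

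The odd part $h(s)=\frac12(\bar u(s)-\bar u(-s))$ retains this form and these bounds, and takes values in $K_N\cap R(\gamma)D$. ∎

## Appendix D. Proof of Theorem 10

**Constants and coordinates.** Choose a rational $\eta\in(0,\frac1{12})$ with $(1+\eta)^3/(\frac12-6\eta)\le2+\varepsilon$, and put
$$R_1=R(\eta^2),\quad \Lambda=\frac{4R_1^2}\eta,\quad \delta=\frac\eta{R_1},\quad \gamma=\Big(\frac{\delta^2}{512\Lambda}\Big)^2,\quad J=\Big\lceil\frac{128(R(\gamma)+1)^2}{\delta^2}\Big\rceil .$$
Choose an integer $\nu$ with $J\sqrt\Lambda\,\big((1+\nu^{-1/2})^J-1\big)\le\delta/8$. All these constants depend only on $\varepsilon$. Take $N$, polynomial in $\ell$, such that
$$N\ge n/\eta,\qquad N\ge1/\gamma,\qquad e^{\eta^2N}\ge8(3/\vartheta)^n.$$

Membership in $K_N$ is a linear program. The set lies in the unit cube and contains a ball of radius $2^{-\operatorname{poly}(\ell)}$. We can therefore compute a rounding norm; assume from now on that this step succeeds.

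Factor the matrix of this norm as $T^\top\operatorname{diag}(\omega)T$, with $T$ unit lower triangular and rational. Both $T$ and $T^{-1}$ preserve responses of size $\alpha$ on $I$, and also the form of $h$ in Proposition 9. Lemma 6 and Propositions 7 and 9 therefore apply to $K=TK_N$, with the norm $\|u\|^2=\sum_k\omega_ku_k^2$. Let $\Pi$ be the nearest-point map onto $K$ in this norm.

**The test for a given $\alpha$.** Put $I=\{k:\alpha^2\omega_k\le\Lambda\}$, and reject if $|I|<(1-5\eta)N$. Otherwise, draw independent uniform sign vectors $\zeta^{j,i}\in\{\pm1\}^N$, for $j\in[J]$ and $1\le i\le\nu$. Define $\tilde u^0_k(s)=\alpha s_k\mathbf 1_{k\in I}$ and
$$\tilde u^{j+1}_k(s)=\alpha s_k\mathbf 1_{k\in I}+\frac1\nu\sum_{i=1}^\nu\Big[\Pi\,\tilde u^j\big(s_{<k},\zeta^{j,i}_{\ge k}\big)\Big]_k. \tag{3}$$
Draw one further $s$, and accept if $\operatorname{dist}(\tilde u^J(s),K)\le\delta\sqrt N$.

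Similar recursive evaluations of gradient methods are used in multistage stochastic optimization (Zhang and Jaillet, 2025; Cetin et al., 2025).

The test needs $O((N\nu)^J)$ projections. Each is a convex quadratic program, which is solvable exactly in polynomial time (Kozlov et al., 1980). The recursion has constant depth, so the bit sizes and the total time are polynomial.

**Large shares are rejected.** For every outcome of the samples, $\tilde u^J$ is a response of size $\alpha$ on $I$. Suppose that the test accepts with probability at least $\frac14$. Then $|I|\ge(1-5\eta)N$, and some such response lies in $K+\delta D$ with probability at least $\frac14$.

By Lemma 6, $\delta D$ is covered by $2e^{\eta^2N}$ translates of $\eta K$. The response therefore lies in some $z+(1+\eta)K$ with probability at least
$$\tfrac18e^{-\eta^2N}\ge(3/\vartheta)^ne^{-2\eta^2N}.$$
Proposition 7 gives
$$\alpha\le\frac{(1+\eta)^2}{\frac12-6\eta}\,\alpha^\star. \tag{4}$$
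Thus a share that violates (4) is accepted with probability below $\frac14$.

**Shares below $\alpha^\star$ are accepted.** Let $\alpha<\alpha^\star$. First apply Proposition 9 with index set $[N]$ and parameter $\eta^2$. At most $4\eta N$ indices have $\mathbb E|e_k|>\frac12$. Every other index has $\mathbb E[h_ks_k]\ge\alpha/2$, and hence $\mathbb Eh_k^2\ge\alpha^2/4$. Since $\sum_k\omega_k\mathbb Eh_k^2\le R_1^2N$, at most $\eta N$ of these have $\alpha^2\omega_k>\Lambda$. So $|I|\ge(1-5\eta)N$.

Let $\mathcal H$ be the Hilbert space of maps $\{\pm1\}^N\to\mathbb R^N$, with $\|u\|_{\mathcal H}^2=\mathbb E\|u(s)\|^2/N$. Let $\mathcal K$ be the convex set of maps with values in $K$. Let $\mathcal A$ be the affine subspace of responses of size $\alpha$ on $I$.

Projection onto $\mathcal K$ applies $\Pi$ pointwise. Because the norm is diagonal, projection onto $\mathcal A$ replaces $u_k$ by $\mathbb E[u_k\mid s_{<k}]+\alpha s_k\mathbf 1_{k\in I}$. Let $\mathcal T$ be the first projection followed by the second, and put $u^j=\mathcal T^j\tilde u^0$.

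Now apply Proposition 9 with $I$ and $\gamma$. Deleting the terms $e_k$ from $h$ gives $u^*\in\mathcal A$ with
$$\|u^*-h\|_{\mathcal H}^2\le4\Lambda\sqrt\gamma=\delta^2/128.$$
Since $u^*-u^0$ is orthogonal to $u^0$, we also have $\|u^*-u^0\|_{\mathcal H}\le\|u^*\|_{\mathcal H}\le R(\gamma)+1$.

The function $F=\frac12\operatorname{dist}_{\mathcal H}(\cdot,\mathcal K)^2$ is convex with a $1$-Lipschitz gradient, and $\mathcal T$ is its projected gradient step on $\mathcal A$. For $u,u'\in\mathcal A$, the standard inequality (Beck and Teboulle, 2009, Lemma 2.3) reads
$$F(\mathcal Tu)\le F(u')+\tfrac12\|u-u'\|_{\mathcal H}^2-\tfrac12\|\mathcal Tu-u'\|_{\mathcal H}^2 .$$
Taking $u'=u$ shows that $F(u^j)$ is non-increasing. Taking $u'=u^*$ and summing gives
$$\operatorname{dist}_{\mathcal H}(u^J,\mathcal K)^2\le\frac{\delta^2}{128}+\frac{(R(\gamma)+1)^2}J\le\frac{\delta^2}{64}.$$

It remains to bound the sampling error $\Delta_j=\mathbb E_\zeta\|\tilde u^j-u^j\|_{\mathcal H}$. Given the earlier samples, (3) is an unbiased estimate of $\mathcal T\tilde u^j$. Its mean squared error in $\mathcal H$ is at most $\|\Pi\tilde u^j\|_{\mathcal H}^2/\nu\le\|\tilde u^j\|_{\mathcal H}^2/\nu$.

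The map $\mathcal T$ is non-expansive, and $\|\mathcal T0\|_{\mathcal H}=\|u^0\|_{\mathcal H}\le\sqrt\Lambda$. Hence $\|u^j\|_{\mathcal H}\le J\sqrt\Lambda$ for $j<J$, and
$$\Delta_{j+1}\le\Delta_j+\nu^{-1/2}\big(\Delta_j+J\sqrt\Lambda\big).$$
The choice of $\nu$ gives $\Delta_J\le\delta/8$. The expected distance of $\tilde u^J(s)$ from $K$ is therefore at most $\delta\sqrt N/4$. By Markov's inequality, the test accepts with probability at least $\frac34$.

**The search.** Test $\alpha=(1+\eta)^{-i}$ for $i=0,1,\dots$, until $\alpha$ falls below the lower bound $2^{-\operatorname{poly}(\ell)}$ on $\alpha^\star$. Repeat each test and take a majority. With probability at least $0.9$, all tested values below $\alpha^\star$ are accepted and all those violating (4) are rejected.

Return $1+\eta$ times the largest accepted value. This is at least $\alpha^\star$ and, by (4), at most $(2+\varepsilon)\alpha^\star$. Including the rounding step, the failure probability is at most $0.2$. ∎

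## Appendix E. Proof of Theorem 11

### E.1 A containment problem with a large gap

By the PCP theorem, there are rational constants $0<\mu_0<\mu_1$ for which the following is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Given a multigraph whose largest cut contains a fraction $\mu$ of the edges, distinguish $\mu\le\mu_0$ from $\mu\ge\mu_1$.

The next lemma adapts the reduction from maximum cut to sparsest cut, as in Gupta et al. (2013), and amplifies it by the standard device of tensor powers.

**Lemma 14.** For every $\Gamma>1$ there is an integer $H\ge2$ for which it is NP-hard to distinguish the following two cases. The input consists of rational matrices $P$ and $Q$, with $p$ and $q$ columns and the same number of rows. The rows of $Q$ are linearly independent and have $1$-norm one.

- **(Y)** There are a map $\Phi:[-1,1]^p\to[-1,1]^q$ and a non-negative matrix $V$ with row sums at most $H$, such that $Q\Phi(z)=Pz$ and $|\Phi(z)|\le V|z|$ for all $z$.
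- **(N)** There is a vector $y$ with $\|y\|_1=1$, $\|Q^\top y\|_1=1/H$ and $\|P^\top y\|_1\ge\Gamma/H$.

*Proof.* Take a multigraph with $m$ edges and no isolated vertices. Let $\iota_{ie}$ be its signed incidence matrix, and put $\pi_i=\deg(i)/2m$ and $g=1+\mu_0$. Define $P$, acting on $z=(z_0,(z_e)_e)$, and $Q$, acting on $\zeta=(\zeta_i^\pm)_i$, by
$$(Pz)_0=\frac{z_0}g,\qquad (Pz)_i=\frac{\sum_e\iota_{ie}z_e}{g\deg(i)},$$
$$(Q\zeta)_0=\sum_i\pi_i\frac{\zeta_i^++\zeta_i^-}2,\qquad (Q\zeta)_i=\frac{\zeta_i^+-\zeta_i^-}2 .$$

Suppose that $\mu\le\mu_0$ and $\|z\|_\infty\le1$. Put $b_i=(Pz)_i$, so that $|b_i|\le1$. Considering the cut defined by the signs of the $b_i$ gives $\sum_i\pi_i|b_i|\le\mu_0/g$. Thus $\sigma:=1-\sum_i\pi_i|b_i|\ge1/g$. Define $\Phi(z)=\zeta$ by
$$\zeta_i^\pm=(1-|b_i|)\frac{z_0}{g\sigma}\pm b_i .$$
Then $Q\zeta=Pz$ and $|\zeta_i^\pm|\le\min(1,|z_0|+|b_i|)$. This is (Y) with $H=2$.

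Suppose instead that $\mu\ge\mu_1$. Let $\chi_i=\pm1$ describe a largest cut, and put $y=\frac12(1,(\pi_i\chi_i)_i)$. Then
$$\|y\|_1=1,\qquad\|Q^\top y\|_1=\tfrac12,\qquad\|P^\top y\|_1=\frac{1+\mu}{2g}.$$

Now choose a constant $k$ with $((1+\mu_1)/g)^k\ge\Gamma$. Replace $P,Q,V,y$ by their $k$th Kronecker powers, and put $H=2^k$. The norms multiply, which gives (N).

For (Y), regard $z$ as an array with $k$ indices and apply the original $\Phi$ along each index in turn. Each step stays in the unit cube and replaces one factor $P$ by $Q$ without changing the product. It also contributes one factor $V$ to the entrywise bound. ∎

Fix $\Gamma>12/\varepsilon$. In both parts of the theorem, the plant is
$$w_k=\rho w_{k-1}+cu_k,\qquad x_k=(w_{k-1},\dots,w_{k-n}),$$
for a constant $c>0$. It is reachable, with eigenvalues $\rho,0,\dots,0$.

Write $w_k=d_k+ca_k$. The defender chooses $d_k=\rho w_{k-1}+cv_k$, and the attacker adds a term of size at most $\beta=c\alpha$. Suppose that $\beta=1$, $x_0=0$, $|d_k|\le\bar d$ for all $k$, and
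$$c=(1+\rho)(1+\bar d). \tag{5}$$
Then $|cv_k|\le\bar d+\rho(1+\bar d)=c-1$, so the defender's input constraint holds.

### E.2 Part (b)

Take $n=p$, $c=1+\rho$ and
$$X=\{x\in[-1,1]^p:\ Px\in Q[-1,1]^q\}.$$
This is a symmetric PC-set, because $Q$ has full row rank. Any successful defence must have $|d_k|\le1-\beta$, so $\beta\le1$.

In case (Y), $X$ is the whole cube. The defence $d_k=0$ succeeds at $\beta=1$, so $\alpha^\star=1/(1+\rho)$.

In case (N), suppose that $\beta>\frac12$ is defendable. The attacker can give each $w_k$ any sign, with $|w_k|\ge2\beta-1$. Matching the signs of $P^\top y$ for $p$ steps gives $(2\beta-1)\|P^\top y\|_1\le\|Q^\top y\|_1$. Hence $\beta\le\frac12+\frac1{2\Gamma}\le\frac12+\varepsilon$. ∎

### E.3 Part (a)

We can no longer use auxiliary variables to define $X$. Instead, the defender must write them into the input as rare, large pulses. The constraints act at every time shift, so the construction must stop different shifts from interfering.

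**Parameters.** Put $c=(1+\rho)(1+H)$ and $r=4H^7q$. Let $L$ be the least power of two with $L\ge32H^7/\varepsilon^2$; it is a constant.

Consider the offsets $L(2qr\,i^2+i)$, for $1\le i\le qr$. Their non-zero differences are distinct multiples of $L$, since a difference determines first $i-i'$ and then $i+i'$. Split the offsets into sets $O_1,\dots,O_q$ of size $r$.

Let $M$ be the least power of two with $M\ge2(o_{\max}+L)$, where $o_{\max}$ is the largest offset. Take the Rudin–Shapiro signs $m_0,\dots,m_{M-1}$. They are explicit and satisfy $|\sum_lm_le^{\mathrm il\theta}|\le\sqrt{2M}$ for all $\theta$ (Rudin, 1959).

Define $z^t\in\mathbb R^p$ and $\xi^t\in\mathbb R^q$ by
$$z_i^t=\frac1{2M}\sum_{l=0}^{M-1}m_lw_{t-iM+l}\quad(1\le i\le p),\qquad \xi^t_j=\frac1{Hr}\sum_{o\in O_j}w_{t+o}\quad(1\le j\le q).$$
For all $t$, impose
$$|w_t|\le H+1, \tag{6}$$
$$\sum_{l=0}^{L-1}(|w_{t-l}|-1)_+\le4H^7, \tag{7}$$
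$$\|Pz^t-Q\xi^t\|_\infty\le4/H. \tag{8}$$

**The hypercube.** Constraint (7) is equivalent to the inequalities $|\sum_l\sigma_lw_{t-l}|\le\|\sigma\|_1+4H^7$, for non-zero $\sigma\in\{0,\pm1\}^L$. Thus (6)–(8) consist of the time shifts of polynomially many two-sided inequalities, say $n_1$. Each involves at most $n_2$ consecutive values of $w$, with $n_2$ polynomial.

Put $n=n_1+n_2$. Apply the $i$th inequality to the state so that the most recent value it involves is coordinate $i$. Bound the last $n_2$ coordinates by $H+1$. This gives $X=\{x:\|Cx\|_\infty\le1\}$, with $C$ triangular and invertible. In the coordinates $Cx$, the set $X$ is the unit hypercube, and the data have polynomial size.

If (6)–(8) hold for all $t\in\mathbb Z$, the state remains in $X$. Conversely, if the state remains in $X$, then (6)–(8) hold whenever they involve only non-negative times.

**Case (Y): a defence at $\beta=1$.** Start from $x_0=0$, with $w_t=0$ for $t<0$. At time $t$, the defender knows $z^t$. It clips the entries to $[-1,1]$ and applies $\Phi$, obtaining a vector $\zeta^t$.

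Call $(t,j)$ *active* if $|\zeta^t_j|>1/H$. For each $o\in O_j$, an active pair *requests* $d_{t+o}=H\zeta_j^t$, with offset $o$. A request for time $\tau$ is granted unless a request with a different offset is made for a time in $(\tau-L,\tau]$. If no request is granted, $d_\tau=0$.

This rule is causal and grants at most one request at each time. It gives $|d_\tau|\le H$. Hence (6) holds, and (5) shows that the input constraint holds.

We first count active pairs. As $t$ ranges over $M$ consecutive times, $z_i^t$ involves at most $2M$ values of $w$, each of size at most $2H$. Parseval's identity gives
$$\sum_t(z_i^t)^2\le\frac{2M\cdot2M\cdot4H^2}{4M^2}=4H^2 .$$
Since $|\zeta^t|\le V|z^t|$, Minkowski's inequality gives $\sum_t(\zeta^t_j)^2\le4H^4$. Therefore
$$\text{for each }j,\text{ at most }4H^6\text{ of any }M\text{ consecutive times are active.} \tag{9}$$

Within $L$ consecutive times, all granted requests have the same offset, and hence the same $j$. By (9), there are at most $4H^6$ of them. Each contributes at most $H$ to the sum in (7), and the other times contribute nothing. So (7) holds. As $L$ divides $M$, it follows that $|z_i^t|\le\frac12(1+4H^7/L)\le1$. No clipping occurs, and $Pz^t=Q\zeta^t$.

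Now fix $t$ and $j$. Call $o\in O_j$ *spoiled* if a request with an offset $o'\ne o$ is made for a time in $(t+o-L,t+o]$. If that request comes from time $t'$, then
$$t'-t\le o-o'<t'-t+L .$$
So $t'$ determines $o-o'$, and hence $o$. Also $|t'-t|<M/2$. By (9), at most $4H^6q=r/H$ offsets are spoiled.

For an unspoiled offset, $|d_{t+o}/H-\zeta^t_j|\le1/H$, whether or not $(t,j)$ is active. For a spoiled offset, this error is at most $2$. The attack changes $\xi_j^t$ by at most $1/H$. In total,
$$|\xi^t_j-\zeta^t_j|\le\frac1H+\frac2H+\frac1H .$$
The rows of $Q$ have $1$-norm one, so (8) holds. Lemma 4(a) gives $\alpha^\star\ge1/c$.

**Case (N): an attack at $\beta=\frac12+\varepsilon$.** Suppose that a defence succeeds from some initial state. Fix $t\ge pM$, and let $\chi_i\in\{\pm1\}$ be the sign of $(P^\top y)_i$.

At time $\tau=t-iM+l$, with $1\le i\le p$ and $l\in[M]$, the attacker's target sign is $\psi_\tau=\chi_im_l$. Independently at each such time, the attacker plays $ca_\tau=\beta\psi_\tau$ with probability $1-\varepsilon/4$, and the opposite value otherwise. At all other times, $a_\tau=0$. Expectations below refer to these choices.

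The occasional reversal penalizes a defender who leans against the target. Since $d_\tau$ is chosen first,
$$\mathbb E(|w_\tau|-1)_+\ge\frac\varepsilon4\big(\beta-1-\mathbb E[\psi_\tau d_\tau]\big).$$
Average this over the $M$ times that define $z_i^t$. By (7), the left side averages to at most $4H^7/L\le\varepsilon^2/8$. Hence $\mathbb E[\psi_\tau d_\tau]$ averages to at least $\beta-1-\varepsilon/2$, and
$$2\,\mathbb E[\chi_iz_i^t]\ge\beta-1-\frac\varepsilon2+\Big(1-\frac\varepsilon2\Big)\beta\ge\varepsilon .$$
It follows that $\mathbb E[y^\top Pz^t]\ge\varepsilon\Gamma/(2H)>6/H$.

On the other hand, (6) gives $\|\xi^t\|_\infty\le2$. For every outcome, (8) then gives
$$y^\top Pz^t\le2\|Q^\top y\|_1+\frac4H=\frac6H .$$
This is a contradiction, so $\alpha^\star\le(\frac12+\varepsilon)/c$. Part (a) follows with $\alpha_0=1/c$. ∎

## References

- Anstee, R.P., Rónyai, L., and Sali, A. (2002). Shattering news. *Graphs Combin.*, 18.
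- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*, 45.
- Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 88.
- Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2.
- Bertsekas, D.P. (1972). Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automat. Control*, 17.
- Cetin, S., Chen, Y., Goldberg, D.A., and Zhang, Y. (2025). Online stochastic packing with general correlations. Preprint.
- Giannopoulos, A. and Milman, E. (2014). $M$-estimates for isotropic convex bodies and their $L_q$-centroid bodies. In *Geometric Aspects of Functional Analysis*. Springer.
- Gupta, A., Talwar, K., and Witmer, D. (2013). Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *Proc. STOC*.
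- Hartzoulaki, M. (2003). *Probabilistic methods in the theory of convex bodies*. PhD thesis, University of Crete.
- Kannan, R., Lovász, L., and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms*, 11.
- Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 35.
- Kozlov, M.K., Tarasov, S.P., and Khachiyan, L.G. (1980). The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20.
- Kulmburg, A. and Althoff, M. (2021). On the co-NP-completeness of the zonotope containment problem. *Eur. J. Control*, 62.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32.
- Papadimitriou, C.H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43.
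- Pisier, G. (1989). A new approach to several results of V. Milman. *J. Reine Angew. Math.*, 393.
- Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10.
- Rungger, M. and Tabuada, P. (2017). Computing robust controlled invariant sets of linear systems. *IEEE Trans. Automat. Control*, 62.
- Schulze Darup, M., Schaich, R.M., and Cannon, M. (2017). How scaling of the disturbance set affects robust positively invariant sets for linear systems. *Int. J. Robust Nonlinear Control*, 27.
- Trodden, P.A., Maestre, J.M., and Ishii, H. (2019). Actuation attacks on constrained linear systems: a set-theoretic analysis. arXiv:1911.06736.
- Trodden, P.A., Maestre, J.M., and Ishii, H. (2025). On the limits of robust control under adversarial disturbances. arXiv:2507.03630.
- Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.
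- Zhang, J. and Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint.
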